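# A Short Proof of Self-Organisation in the One Dimensional SOM with Finitely Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a one dimensional SOM with a strictly decreasing neighbourhood of width $W$, at most $nW$ neurons, a gain bounded away from zero, and independent, identically distributed inputs with finite support. A theorem of Flanagan says that the weights become ordered with probability one if the support contains a certain $n$-level hierarchy of $2^n$ points. A direct proof is given, with bounds that are uniform over any bounded set of initial weights, when ties are broken by a fixed choice from the set of tied neurons. The proof uses at most two levels of the hierarchy and only $\max(2,3n-2)$ of its points.

## 1. Introduction

The Self-Organising Map (SOM) of Kohonen [10] takes its name from its tendency to arrange initially disordered weights in an orderly way. In one dimension it consists of neurons $1,\dots,N$ with real weights $\mathbf X=(x_1,\dots,x_N)$. Here the inputs $\omega(0),\omega(1),\dots$ are drawn independently from a distribution $F$ with finite support $S_M=\{\omega_1<\dots<\omega_M\}$. Each input selects a *winner*
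$$v(t)\in\arg\min_{1\le i\le N}|\omega(t)-x_i(t)|, \tag{1}$$
and the weights then become
$$x_i(t+1)=x_i(t)+\alpha(t)\,h(|i-v(t)|)\,(\omega(t)-x_i(t)). \tag{2}$$
Ties in (1) are settled by any fixed rule that depends only on the set of tied neurons, such as taking the smallest index. The gain is a given sequence with $0<\alpha_m\le\alpha(t)<1$. The neighbourhood has width $W\ge1$ and satisfies
$$1=h(0)>h(1)>\dots>h(W)=h_m>0,\qquad h(k)=0\quad(k>W).$$
The smallest difference between two of its distinct values is denoted by $\phi$. The map is organised when $\mathbf X$ lies in the open set
$$D=\{x_1<\dots<x_N\}\cup\{x_1>\dots>x_N\},$$
and $\tau_D$ is the first time this happens.

Cottrell and Fort [2] proved that $\tau_D$ is almost surely finite for uniform inputs and a nearest neighbour update. Other distributions and neighbourhoods were treated in [1], [4], [9] and [11]; see [3] for a survey. When the support is finite, the answer depends on the relation between $N$ and $W$. Flanagan dealt with $W\ge N$ in [5] and with widths exceeding about $N/2$ in [6]. In [7] he stated the theorem for $N\le nW$ that is reproved here.

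The proof outlined in [7], with the details deferred to [8], has three stages. The weights are gathered near one part of the support. They are then carried to another part so that an end neuron has the extreme weight, and finally they are carried back in order. The feasibility of these stages is established by induction over the levels of a hierarchy of intervals. I have not been able to consult [8], so my comparison rests on this outline. I know of no later simplification.

The three stage plan is kept below and is due to Flanagan. Steering the weights by chosen inputs goes back to [2] and [4], and long runs of inputs from one small set are used in [5]. The simplification is that the induction over the hierarchy disappears, along with its constant depending on the gain and the neighbourhood. The first stage follows from a counting argument that works for any $n$ inputs. The other two are applications of a single sweep along the chain. Uniformity comes from compactness, so no times have to be estimated.

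## 2. Conditions on the Inputs

The hierarchy of [7] is defined as follows. An interval $A_0$ is a small closed interval with a point of $S_M$ in its interior. An interval $A_{k+1}$ is the convex hull of two disjoint intervals $A_k$, called its halves, whose lengths $\gamma^l,\gamma^h$ and mutual distance $d$ satisfy
$$\frac{\max(\gamma^l,\gamma^h)}{d}<\frac{\alpha_m\phi}{1-\alpha_mh_m}. \tag{3}$$

Call two disjoint closed intervals *separated* if each is shorter than the gap between them. Since $\phi\le1-h_m$, the right side of (3) is less than $1$, so the two halves are separated. By the *inputs of* an interval we mean the points of $S_M$ in its interior. An interval $A_k$ has at least $2^k\ge k+1$ inputs. The existence of an interval $A_n$, $n\ge1$, therefore implies the following conditions, and nothing else about it will be used.

**(C1)** There are separated intervals $L$ and $H$, with $L$ below $H$, each having at least $n$ inputs.

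**(C2)** If $n\ge2$, then $L$ contains separated intervals $L_1$ and $L_2$, with $L_1$ below $L_2$, each having at least $n-1$ inputs.

The *cell* of $p\in S_M$ is $[p-\varepsilon,p+\varepsilon]$. Fix $\varepsilon>0$ so small that the cells are disjoint and each of $L,H,L_1,L_2$ contains the cells of its inputs.

## 3. A Direct Proof of Self-Organisation

Write $\pi_{\mathbf X(0)}$ for probability when the SOM of Section 1 starts from $\mathbf X(0)$.

**Theorem 1.** *Let $N\le nW$. Suppose that $S_M$ admits an interval $A_n$, or merely satisfies (C1) and (C2). For every bounded interval $K$ there are $T<\infty$ and $\delta>0$ such that*
$$\pi_{\mathbf X(0)}(\tau_D\le T)\ge\delta\qquad\text{for all }\mathbf X(0)\in K^N. \tag{4}$$
*Moreover, $\tau_D<\infty$ almost surely for every $\mathbf X(0)\in\mathbb R^N$.*

Initial weights may coincide with each other and with inputs. Their range is left implicit in [7], but it has to be bounded for (4) to be true. Indeed, take $N=3$ and $x_1(0),x_3(0)\in[\omega_1,\omega_M]$. As long as $x_2>2\omega_M-\omega_1$, the map is disordered, neuron 2 cannot win, and each step leaves at least the fraction $1-h(1)$ of $x_2-\omega_1$. So no single $T$ serves for all $x_2(0)$.

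The proof first reduces the theorem to finding one ordering sequence of inputs, with no bound on its length. Two lemmas then supply this sequence.

### Reduction to one sequence

Enlarge $K$ to a compact interval containing $S_M$, so that the weights never leave it. A *word* is a finite sequence of points of $S_M$. Because the winners depend discontinuously on the weights, we record them as data. A *scenario* consists of a state $\mathbf X(0)\in K^N$, a sequence of gains in $[\alpha_m,1]$, and, for each nonempty word, a neuron declared to win its last input. Through (2) these data determine the weights after every word. We require that every declared winner satisfies (1), and that an input presented twice in succession has the same winner both times.

In any scenario, a step with input $p$ and winner $v$ multiplies $x_i-p$ by $c_{|i-v|}$, where $c_k=1-\alpha(t)h(k)$ and
$$0\le c_0<c_1<\dots<c_W<1=c_{W+1}=c_{W+2}=\cdots. \tag{5}$$
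The same formula shows that the actual SOM meets the second requirement. If $x_v\ne p$, then $v$ is the only nearest neuron after the step. If $x_v=p$, the set of tied neurons does not change.

The requirements are closed conditions in a product of compact spaces, so the scenarios form a compact space. The weights after a given word are continuous on this space. Hence the scenarios in which that word leads into $D$ form an open set. We shall prove:

$$\text{In every scenario, some word leads into }D. \tag{6}$$

By compactness, finitely many words then serve for all scenarios. Let $T\ge1$ bound their lengths, and put $\delta=\min_jF(\{\omega_j\})^T$. This gives (4). The constants are the same for all gain sequences, so (4) can be applied afresh at times $T,2T,\dots$, giving $\pi_{\mathbf X(0)}(\tau_D>kT)\le(1-\delta)^k$. As $K$ was arbitrary, the theorem follows.

It remains to prove (6), so fix a scenario. Reversing the numbering of the neurons, or reflecting the line together with the inputs, turns a scenario into a scenario. Both symmetries will be used. Indices outside $1,\dots,N$ are always ignored.

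### Bursts

Present one input $p$ repeatedly. The winner $v$ stays the same, and we say that the neurons with $|i-v|\le W$ are *captured*. At every step $c_W\le1-\alpha_mh_m$, and $c_k/c_{k+1}\le1-\alpha_m\phi$ for $k<W$. Together with (5), this shows that after enough repetitions:

**(B1)** The captured weights lie in the cell of $p$, and the others have not moved.

**(B2)** If $i$ is captured, $|i-v|<|j-v|$ and $x_j\ne p$, then $|x_i-p|<|x_j-p|$.

**(B3)** For $i\ne v$, the sign of $x_i-p$ (positive, negative or zero) is unchanged. So is the sign of $x_{v+W}-x_{v-W}$.

Such a run is called a *burst at $p$*. The word in (6) will be a sequence of bursts.

### Gathering the weights

**Lemma 1.** *Let $P$ be any set of $n$ inputs, and let $N\le n(W+1)$. Then some sequence of bursts at points of $P$ brings every weight into the cell of a point of $P$.*

*Proof.* All bursts in this proof are at points of $P$. Once captured, a weight remains in the union of their cells after each later burst. It is therefore enough to show that, whatever bursts have been made, any given neuron can still be captured.

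Say that a set $Z$ of neurons is *out of reach* of $Q\subseteq P$ if no further sequence of bursts at points of $Q$ captures a member of $Z$.

*Claim. Suppose $Z\ne\emptyset$ is out of reach of $Q\ne\emptyset$. After suitable bursts in $Q$, there are $p\in Q$ and a neuron $u$, at index distance more than $W$ from $Z$, such that $Z\cup\{u\}$ is out of reach of $Q\setminus\{p\}$.*

If a single neuron were out of reach of $P$, then $n$ applications of the claim would give $n+1$ neurons whose indices differ pairwise by more than $W$. This would force $N>n(W+1)$. So only the claim needs proof.

Call two neurons a *collision* if their weights equal the same input. A burst at $p$ creates no collision: by (B1) and (B3), only the winner can newly arrive at an input, namely at $p$, and in that case no weight was there before. Begin with bursts in $Q$ that make the number of collisions as small as possible. From now on, no burst in $Q$ can break a collision.

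Among the neurons that can still win after some sequence of bursts in $Q$, with an input from $Q$, choose $u$ at least index distance from $Z$. Let $z\in Z$ be nearest to $u$. Since $z$ cannot be captured, we may assume by symmetry that $z>u+W$. The neurons $u+1,\dots,u+2W$ are nearer to $z$ than $u$ is, so
$$\text{none of }u+1,\dots,u+2W\text{ can win a burst in }Q. \tag{7}$$
Make a sequence of bursts in $Q$ ending with one that $u$ wins, at $p$ say.

If some weight other than $x_u$ equals $p$, then $x_u=p$ too. This collision cannot be broken, so $u$ is out of reach of $Q\setminus\{p\}$, as required.

Otherwise no weight except possibly $x_u$ equals $p$. By reflection assume $x_{u+1}>p$, so that $x_u<x_{u+1}$ by (B2). If $u$ is out of reach of $Q\setminus\{p\}$, we are done. If not, follow a sequence of bursts in $Q\setminus\{p\}$ that captures $u$, and stop after the first burst that captures any of $u,\dots,u+W$. Let this burst be at $q$, with winner $w$. By (7), $u-W\le w\le u$.

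Suppose $w<u$. Then $x_{u-W},\dots,x_u$ have left the cell of $p$, while $x_{u+W}$ has stayed. Present $p$ again. The winning weight is at least as near to $p$ as $x_{u+W}$. It thus lies in the cell of $p$ and has not moved since the burst at $p$, and by (B2) it was captured in that burst. So the winner is one of $u+1,\dots,u+W$, contrary to (7).

Hence $w=u$. Before this burst, $x_u<x_{u+1}$ both lay in the cell of $p$, so $u$ can have won only if $q<p$. After it, $x_{u+1}>q$ and no weight except possibly $x_u$ equals $q$. We are back in the same situation with a smaller input in place of $p$. This can happen only finitely often, and the claim follows. ∎

### Sweeping along the chain

In the next lemma the winner advances by $W$ neurons at each burst.

**Lemma 2.** *Let $u$ be a neuron, let $m$ be the least positive integer with $u+mW\ge N$, and let $q_1<\dots<q_m$ be inputs. Suppose that at some moment*

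*(a) $u$ wins if $q_1$ is presented;*

*(b) no weight lies in $[q_1,\,2q_m-q_1]$;*

*(c) every $x_i$ with $i>u$ exceeds $q_1$, and also exceeds $x_{u-W}$ if $u>W$.*

*Then bursts at $q_1,\dots,q_m$, in this order, bring the weights $x_i$ with $i\ge u-W$ into the cells of these inputs and move no others. If in addition*

*(d) $x_i<q_1$ for $u-W\le i<u$,*

*then the weights $x_i$ with $i\ge u-W$ end in strictly increasing order.*

*Proof.* The first burst captures $u-W,\dots,u+W$. Under (d), it leaves their weights in increasing order. Indeed, those before $u$ are below $q_1$, those after $u$ are above $q_1$, and the distance to $q_1$ grows with $|i-u|$. This settles the case $m=1$.

If $m>1$, then $u'=u+W$ is a neuron. By (B2), (B3) and (c), its weight now exceeds $q_1$ and every other captured weight. By (b), each uncaptured weight is either below $q_1$ or above $2q_2-q_1$. So $u'$ is the unique neuron nearest to $q_2$. The captured weights are below $q_2$, and the weights with $i>u'$ are still above $2q_m-q_1$. Thus (a)–(d) all hold for $u'$ and $q_2,\dots,q_m$.

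By induction on $m$, the remaining bursts place $x_u<\dots<x_N$ in the cells of $q_2,\dots,q_m$ and move nothing else. In particular $x_{u-W},\dots,x_{u-1}$ stay below them in the cell of $q_1$. Both conclusions follow. ∎

Condition (b) will always be checked in the same way. If the $q_j$ lie in the lower of two separated intervals, then $2q_m-q_1$ is below the upper one. So (b) holds whenever each weight is either below $q_1$, or in or above the upper interval.

### Ordering the weights

We now prove (6).

*Stage 1: all weights enter $H$.* Apply Lemma 1 with $n$ inputs of $H$.

*Stage 2: all weights enter $L$, and only an end neuron can have the largest weight.* Let $p$ be the lowest input of $L_1$, or of $L$ if $n=1$. Make a burst at $p$, with winner $v$. All weights were above $p$, so by (B2) and (B3) the captured weights now increase with $|i-v|$. If every neuron was captured, this stage is complete.

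Otherwise $n\ge2$, and at least one of $v\pm W$ is a neuron. The uncaptured weights are still in $H$. By separation, the lowest input of $L_2$ is won by a neuron with the largest captured weight, that is, by $v+W$ or $v-W$. Reversing the numbering if necessary, assume it is $v+W$.

Apply Lemma 2 with $u=v+W$ and the $m$ lowest inputs of $L_2$. There are enough of them, since $u>W$ gives $m\le n-1$. Conditions (b)–(d) hold because $x_{v-W},\dots,x_{v+W}$ are in the cell of $p$ and all other weights are in $H$. We obtain
$$x_v<x_{v+1}<\dots<x_N,\qquad\text{all in }L_2.$$

If $v-W\le1$, all other weights are already in $L_1$. If $v-W>1$, apply Lemma 2 with the numbering reversed, starting from neuron $v-W$ and using inputs of $L_1$ above $p$. Since $1<v-W\le N-2W\le(n-2)W$, at most $n-2$ inputs are needed, and these are available. Conditions (a) and (b) hold because $x_{v-W}>\dots>x_{v-1}$ lie in the cell of $p$ and all other weights lie in $L_2\cup H$. Condition (c) holds because the weights with $i<v-W$ are in $H$, while $x_v\in L_2$. This sweep brings $x_1,\dots,x_v$ into $L_1$ and moves nothing else.

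In both cases all weights are now in $L$, and $x_N$ is strictly the largest.

*Stage 3: the weights enter $D$.* The highest input of $H$ is won by a neuron with the largest weight, hence by an end neuron. Number the chain so that this is neuron 1. Apply Lemma 2 on the reflected line, with $u=1$ and the $m\le n$ highest inputs of $H$ in decreasing order. Conditions (b) and (c) hold because all weights are in $L$, and (d) is vacuous. The result is $x_1>\dots>x_N$. This proves (6), and with it Theorem 1. ∎

## 4. Conclusion

Flanagan's theorem follows from two facts about repeated inputs: when $N\le nW$, any $n$ inputs can gather the whole chain, and a suitably placed monotone run of inputs orders it $W$ neurons at a time. For $n\ge2$, conditions (C1) and (C2) can be met by $3n-2$ points, whereas an interval $A_n$ needs $2^n$.

This linear growth cannot be avoided. If $N\ge M(W+1)+2$, choose increasing weights with $x_{1+(k-1)(W+1)}=\omega_k$ for $k=1,\dots,M$, and exchange the last two weights. The $M$ neurons placed on the inputs never move and always win. The last two neurons are outside their neighbourhoods, so the map never organises. For suitably spaced inputs, the number needed to guarantee organisation is therefore of order $\lceil N/W\rceil$. No sufficient condition is claimed here for supports that fail (C1) or (C2).
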